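# Doubly Exponential Transients in Passive-Identifier Control of Nonlinear Volterra Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent adaptive backstepping controller regulates a transport PDE with an unknown Volterra nonlinearity when the initial state and the initial parameter error are both small. We determine the cost of dropping the second condition. Let $D_f$ be the kernel bound and $\gamma_1$ the adaptation gain of the linear kernel. We start the observer at the measured state $u_0$, fix the other design constants, and let $D_f\to\infty$. The controller regulates every admissible plant from every admissible initial estimate if $r=\|u_0\|+\gamma_1^{-1/2}\le1/P$, where $P=\exp\exp((6+o(1))\sqrt{D_f})$, and the state stays below $Pr$. The constant 6 in this overshoot is sharp. For explicit quadratic plants with open-loop growth rate $\lambda\sqrt{D_f}$, $0<\lambda<2$, started on the dominant mode with zero estimates, the threshold in $r$ between regulation and finite-time blow-up is $\exp(-\exp((2\lambda+o(1))\sqrt{D_f}))$. With known kernels, singly exponential bounds hold for both basin and overshoot.

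## I. Introduction

Adaptive control is meant for plants about which the first guess is poor. For ODEs, a passive identifier with nonlinear damping gives regulation from arbitrary initial estimates [4]. For linear hyperbolic PDEs, the same is achieved with passive identifiers [5], [6] and with output feedback [7]. Krstic [1] recently carried the passive design to transport PDEs driven by an unknown Volterra series, building on the known-model controllers of [2], [3]. His stability theorem is local in a norm that contains the parameter error, so the plant must be almost known at the outset. This paper asks how far that restriction can be relaxed.

Two requirements compete. The identifier learns only while the state excites it, and the nonlinear plant tolerates only a limited excursion. Global proofs for linear plants bound the excursion by the exponential of a constant built from backstepping kernel bounds, which are themselves exponential in the plant data; see, for example, [6, Theorem 4]. One might expect this double exponential to be an artifact of the proofs. For the design of [1], we show that it is attained.

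The cause is the damping, which in effect divides the update law by the squared norm of the whole state. That norm includes the input still in transit from the boundary. As the estimate of a distant instability improves, the controller sends exponentially large inputs. These slow the identifier exponentially before they are large enough to stabilize the plant. The state then grows exponentially for an exponentially long time.

Our contributions, all for large $D_f$ with the design constants other than $\gamma_1$ fixed, are the following.

1. We remove the smallness condition on the parameter error, in exchange for a doubly exponentially large adaptation gain and a doubly exponentially small initial state (Theorem 1).
2. We show that both prices must be paid. For an explicit family of quadratic plants and initial states, we find the sharp exponent separating regulation from blow-up (Theorem 2). Below the critical gain, arbitrarily small states blow up.
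3. We construct a linear plant and an initial estimate that attain the overshoot exponent of Theorem 1 (Theorem 3).

These lower bounds differ from the classical failures of adaptive control, which rely on unmodeled dynamics or disturbances [8], [9]. Here there is no disturbance, the gains are computed exactly, and for truncation order at least two the plant belongs to the model class. They also differ from bounds valid for all controllers, such as the exponential cost in the state dimension [10] and the scalar minimax peak [11], both proved in discrete time. Our bounds concern one design. Other adaptive laws can behave much better under ideal conditions [12]. We know of no earlier matching transient bounds for an adaptive backstepping PDE controller.

*Notation.* We write $\sigma=\sqrt{D_f}$ and use $\|\cdot\|$ for $L^2$ norms and their operator norms. Hats mark estimates and tildes mark errors: $\tilde u=u-\hat u$ and $\tilde f_n=f_n-\hat f_n$. A kernel $g(x,\xi)$ is identified with the operator $(gv)(x)=\int_0^xg(x,\xi)v(\xi)\,d\xi$, and $\|g\|$ is its $L^2$ norm on the triangle. Constants $C$ may depend on quantities declared fixed, but not on $\sigma$, $\gamma_1$, or the initial data. Unless stated otherwise, $o(1)$ refers to $\sigma\to\infty$.

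Sections II and III recall the plant and the controller, and Section IV states the results. Sections V–VI prove Theorem 1, Sections VII–VIII prove Theorem 2, and Sections IX–X prove Theorem 3.

## II. Plant and Standing Assumption

On $0\le x\le1$, consider
$$u_t=u_x+F[u],\qquad u(1,t)=U(t),\tag{1}$$
$$F[u](x)=\sum_{n\ge1}\int_{T_n(x)}f_n(x,\xi)\prod_{i=1}^nu(\xi_i)\,d\xi,\tag{2}$$
where $T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}$.

**Assumption 1.** For known $D_f,\rho_f>0$,
$$\|f_n\|_\infty\le n!\,D_f\,\rho_f^{1-n},\qquad n\ge1.\tag{3}$$

The $n$th term of (2) is then bounded by $\sigma^2\rho_f^{1-n}(\int_0^x|u|)^n$. Plants and estimates satisfying (3) are called *admissible*.

## III. Truncated Adaptive Controller

The controller is the exact-kernel design of [1].

### A. Observer and update laws

Let $\hat F_N$ be the series (2) truncated at order $N\ge1$, with kernels $\hat f_n(t)$. Then
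$$\hat u_t=\hat u_x+\hat F_N[u]+d(t)\tilde u,\qquad\hat u(1,t)=U(t),\tag{4}$$
$$d=c_0\sum_{n=1}^N\frac{\gamma_n}{n!}\|u\|^{2n},\tag{5}$$
$$\partial_t\hat f_n=\operatorname{Proj}\Big(\gamma_ne^{cx}\tilde u(x,t)\prod_{i=1}^nu(\xi_i,t),\ \hat f_n\Big),\tag{6}$$
with $c,c_0,\gamma_n>0$. The pointwise projection returns zero when the estimate is at its bound (3) and the update points outward. Otherwise it returns its first argument. It satisfies
$$(a-a')\big(\operatorname{Proj}(b,a)-\operatorname{Proj}(b',a')\big)\le(a-a')(b-b').\tag{7}$$

### B. Control law

The input is
$$U=\sum_{n=1}^NK_n[\hat u](1).\tag{8}$$
Here $K_n$ is the homogeneous Volterra operator whose kernel solves, at the current estimate,
$$\Big(\partial_x+\sum_i\partial_{\xi_i}\Big)k_n=-\hat f_n+\sum_{m=1}^nB_n^m[k_{n-m+1},\hat f_m],\qquad k_n|_{\xi_n=0}=0.\tag{9}$$
The term $B_n^m$ is the kernel of the derivative of $K_{n-m+1}$ along the order-$m$ term of $\hat F_N$ [1], [2].

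We use (9) in predictor form. Freeze the estimate and solve $p_s=p_x+\hat F_N[p]$ with $p(\cdot,0)=v$ and zero inflow, as a power series $p=\sum p_n$ in $v$. Equation (9) says that $w=p-\sum K_n[p]$ solves $w_s=w_x$ through degree $N$. Hence $w(x,0)=p(0,x)$ through that degree, and
$$K_n[v](x)=-\int_0^x\big\{\hat F_N[p(\cdot,s)]\big\}_n(x-s)\,ds,\tag{10}$$
where the braces select degree $n$.

### C. Solutions

Initial states are bounded and measurable, and the PDEs are understood along characteristics. By (7) and (10), successive approximations give a unique maximal solution. A bound on $\|u\|$ over a finite interval bounds $\tilde u$, $U$, and then $\|u\|_\infty$. The solution therefore continues while $\|u\|\le\rho_f/2$ or, for a polynomial plant, while $\|u\|$ stays bounded. *Blow-up* means that $\|u\|$ is unbounded on a finite time interval.

## IV. Main Results

Fix $N,\rho_f,c,c_0,\gamma_2,\dots,\gamma_N$, and define
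$$P_\kappa=\exp\big(e^{\kappa\sigma}\big),\qquad r=\|u_0\|+\gamma_1^{-1/2}.\tag{11}$$

**Theorem 1 (Regulation from every initial estimate).** *Fix $\kappa>6$, and let $\sigma$ be sufficiently large. Take any admissible plant and any admissible initial estimates. If $r\le1/P_\kappa$ and $\|u_0-\hat u_0\|\le\gamma_1^{-1/2}$, then the solution is global and*
$$\sup_{t\ge0}\big(\|u\|+\|\hat u\|\big)\le P_\kappa r,\qquad\lim_{t\to\infty}\big(\|u\|+\|\hat u\|+|U|\big)=0.\tag{12}$$

For the second result, write $\lambda\in(0,2)$ as $2\cos\vartheta$ with $0<\vartheta<\pi/2$, and set
$$\ell=\frac{\pi-\vartheta}{\sin\vartheta},\qquad\phi(x)=e^{x\cos\vartheta}\sin(x\sin\vartheta+\vartheta)\,\mathbf 1_{[0,\ell]}(x).\tag{13}$$
Consider the admissible quadratic plant
$$F[u](x)=\sigma^2\,\mathbf 1_{x\le\ell/\sigma}\left[\int_0^xu+\frac1{\rho_f}\Big(\int_0^xu\Big)^2\right].\tag{14}$$
Its linearization has the open-loop mode $e^{\lambda\sigma t}\phi(\sigma x)$.

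**Theorem 2 (Threshold between regulation and blow-up).** *Fix $\lambda\in(0,2)$, $\theta\in(0,1]$, and $\kappa>0$, and let $\sigma$ be sufficiently large. For the plant (14), take admissible initial estimates that vanish for $x>\ell/\sigma$ and satisfy $\|\tilde f_1(0)\|\ge\theta\|f_1\|$. Zero estimates qualify. Let $u_0=\hat u_0=\alpha\phi(\sigma\,\cdot)$, with any $\alpha>0$ and any $\gamma_1>0$.*

*(a) If $\kappa>2\lambda$ and $r\le1/P_\kappa$, then (12) holds.*

*(b) If $\kappa<2\lambda$ and $r\ge1/P_\kappa$, then the solution blows up.*

Part (b) is available for every $\kappa<4$. If $\gamma_1\le P_\kappa^2$, it applies to every $\alpha>0$, however small. For any $\gamma_1$, it provides a state of norm $1/P_\kappa$ that blows up. This is consistent with [1], whose theorem requires a small parameter error.

**Theorem 3 (Sharpness of the overshoot).** *Fix $0<\kappa<6$, and let $\sigma$ be sufficiently large. There exist an admissible linear plant, admissible initial estimates with $\|\tilde f_1(0)\|_\infty\le1$ and $\hat f_n(0)=0$ for $n\ge2$, and a bounded $u_*\ne0$ with the following property. For every $\alpha>0$ and all sufficiently large $\gamma_1$, the solution from $u_0=\hat u_0=\alpha u_*$ satisfies $\|u(t)\|>P_\kappa r$ at some time.*

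Taking $\alpha$ small shows that Theorem 1 is false for every $0<\kappa<6$.

## V. Backstepping Transformation: Identity and Bounds

For a kernel $h$, let $J[h](x,\xi)=\int_0^\xi h(x-s,\xi-s)\,ds$. This map increases neither the $L^2$ norm nor the sup norm. It also satisfies $\|J[h](1,\cdot)\|\le\|h\|$ and $\partial_xJ[h]-J[h]\partial_x=h$.

At $\hat f_1=g$, the first equation of (9) reads $k_g=-J[W_gg]$, where $W_g=I-k_g$ is the transformation of [13]. Thus $W_g(\partial_x+g)=\partial_xW_g$, and the solutions of $u_t=u_x+gu$ are exactly
$$u(\cdot,t)=W_g^{-1}y(t+\cdot),\qquad y(t)=u(0,t).\tag{15}$$
We write $W_g^{-1}=I+l_g$.

**Lemma 1 (Change of estimate and kernel bounds).** *For $\sigma\ge1$ and admissible kernels,*
$$W_{g'}W_g^{-1}=I+J\big[W_{g'}(g'-g)W_g^{-1}\big],\tag{16}$$
$$|k_g(x,\xi)|\le\sigma^2e^{2\sigma},\qquad|l_g(x,\xi)|\le\sigma e^{\sigma x},\tag{17}$$
$$|K_n[v](1)|\le e^{C\sigma}\|v\|^n,\qquad n\le N.\tag{18}$$

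*Proof.* For $u$ as in (15), the function $w=W_{g'}u$ solves $w_t=w_x+W_{g'}(g-g')u$ with $w(0,t)=y(t)$. Integration along the characteristic from $(x,0)$ to $(0,x)$ gives (16).

Taking $g'=0$ gives $l_g=-J[g+gl_g]$. By induction, the $j$th terms of the successive approximation series for $k_g$ and $l_g$ are bounded, respectively, by
$$\frac{\sigma^{2j}x^j(x-\xi)^{j-1}}{j!\,(j-1)!}\qquad\text{and}\qquad\frac{\sigma^{2j}x^{2j-1}}{(2j-1)!}.$$
Summation gives (17).

The linear part of the predictor grows at rate at most $2\sigma$ in the norm $\|e^{-\sigma x}p\|$. Duhamel's formula and induction give $\|p_n(s)\|\le e^{C\sigma}\|v\|^n$ for $s\le1$. Now (10) gives (18). ∎

## VI. Identifier Inequality and Proof of Theorem 1

We follow the modular argument used for linear plants [5], [6], treating all higher-order terms as perturbations.

**Lemma 2 (Regulation from transformation bounds).** *Fix $0<\kappa'<\kappa$. Suppose that, along the solution, $W=W_{\hat f_1(t)}$ satisfies $\|W\|\le A$ and $\|W^{-1}\|\le B$, with $A,B\ge1$ and $(AB)^2\le e^{\kappa'\sigma}$. For large $\sigma$, the conditions $r\le1/P_\kappa$ and $\|\tilde u_0\|\le\gamma_1^{-1/2}$ imply global existence and (12).*

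*Proof.* Let $P=P_{(\kappa+\kappa')/2}$, and work on the maximal interval where
$$\|u(t)\|^2+\|\hat u(t)\|^2+\int_0^t\|u\|^2\le P^2r^2.\tag{19}$$
For each fixed $C$ we have $e^{C\sigma}Pr=o(1)$. In particular, $c_0\gamma_1\|u\|^2\le d\le2c_0\gamma_1\|u\|^2$.

The observer error solves $\tilde u_t=\tilde u_x+\tilde f_1u+R-d\tilde u$ with zero inflow, where $\|R\|\le C\sigma^2\|u\|^2$. Set
$$q=\gamma_1\|u\|\|\tilde u\|,\qquad V=\frac{\gamma_1}2\int_0^1e^{cx}\tilde u^2\,dx+\frac12\|\tilde f_1\|^2.$$
The update law cancels the term containing $\tilde f_1u$, up to a nonpositive projection term. Hence
$$\dot V\le-\tfrac c2\gamma_1\|\tilde u\|^2-c_0q^2+C\sigma^2q\|u\|.$$
Since $V(0)\le C\sigma^4$ and $\int\|u\|^2\le1$, Young's inequality gives
$$\gamma_1\|\tilde u(t)\|^2+\int_0^t\big(\gamma_1\|\tilde u\|^2+q^2\big)\le C\sigma^4.\tag{20}$$

The variable $w=W\hat u$ solves
$$w_t=w_x+W\big(\hat f_1\tilde u+(\hat F_N[u]-\hat f_1u)+d\tilde u\big)+\dot WW^{-1}w.$$
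By (18), $|w(1,t)|\le e^{C\sigma}\|\hat u\|^2=o(1)\|w\|$. By (16) and (6), $\|\dot WW^{-1}\|\le CABq$. Moreover, $d\|\tilde u\|\le2c_0q\|u\|$ and $\|u\|\le B\|w\|+\|\tilde u\|$. For $Z=\int_0^1e^xw^2\,dx$, these bounds and Young's inequality give
$$\dot Z\le-\tfrac12Z+CA^2B^2q^2Z+CA^2(\sigma^4+q^2)\|\tilde u\|^2.\tag{21}$$

By (20), the last term has integral at most $CA^2\sigma^8r^2$. Gronwall's inequality now bounds the left side of (19) by
$$CA^2B^2\sigma^8r^2\exp\big(CA^2B^2\sigma^4\big)<\tfrac12P^2r^2.$$
Thus (19) holds for all time. Both $Z$ and $\int e^{cx}\tilde u^2$ satisfy exponentially stable scalar inequalities with integrable forcing, so both tend to zero. Finally, (18) gives $U\to0$. ∎

*Proof of Theorem 1.* By (17), Lemma 2 applies with $A=2\sigma^2e^{2\sigma}$, $B=2\sigma e^\sigma$, and any $\kappa'\in(6,\kappa)$. ∎

For comparison, suppose the true kernels are used in (8), with $u$ in place of $\hat u$ and no adaptation. The same calculation gives $\dot Z\le-Z/2$ while $\|u\|\le e^{-C\sigma}$. The known-model controller therefore has a basin of radius at least $e^{-C\sigma}$, on which its overshoot is at most $e^{(3+o(1))\sigma}$.

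## VII. The Unstable Block

Both examples contain the following system, which does not depend on $\sigma$. For a real kernel $g$ with $|g|\le1$ on $0\le\xi\le x\le\ell$, let $S_g(t)$ be the semigroup on $L^2(0,\ell)$ generated by $\partial_x+g$ with zero inflow at $\ell$. The semigroup $S_1$ is positive, and $|S_g(t)v|\le S_1(t)|v|$.

The function (13) is positive on $[0,\ell)$ and solves $\lambda\phi=\phi'+\int_0^x\phi$ with $\phi(\ell)=0$. The adjoint eigenfunction $\phi^*$ is a positive multiple of $\phi(\ell-\cdot)$, normalized by $\langle\phi^*,\phi\rangle=1$.

We use the Gearhart–Prüss theorem in the following uniform form [15]. Suppose a Hilbert-space semigroup has norm at most $e^{\ell t}$ and its generator has resolvent bounded by $M$ on $\operatorname{Re}s\ge\mu$. Then the semigroup has norm at most $C(M,\ell,\mu)e^{\mu t}$.

**Lemma 3 (Only accurate estimates predict the full growth).** *There are $\delta_0>0$ and $\epsilon_0\in(0,\lambda)$ such that, uniformly for $\|g-1\|\le\delta_0$,*
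$$S_g(t)=e^{\Lambda(g)t}\Pi_g+O\big(e^{(\lambda-\epsilon_0)t}\big).\tag{22}$$
*The real eigenvalue $\Lambda(g)$ and its projection $\Pi_g$ are Lipschitz in $g$, with $\Lambda(1)=\lambda$ and $\Pi_1=\phi\langle\phi^*,\cdot\rangle$. For each $\delta>0$ there are $\epsilon_1,C>0$ such that*
$$\|g-1\|\ge\delta\quad\Longrightarrow\quad\|S_g(t)\|\le Ce^{(\lambda-\epsilon_1)t}.\tag{23}$$

*Proof.* We adapt Wielandt's equality argument for dominated matrices. Suppose that $\|p_j\|=1$, $p_j(\ell)=0$, $\liminf\operatorname{Re}s_j\ge\lambda$, and $(s_j-\partial_x-g_j)p_j\to0$. We claim that $s_j\to\lambda$ and $g_j\to1$.

Write $s_j=\mu_j+i\nu_j$. The energy inequality bounds $\mu_j$. Put $q_j=e^{-i\nu_jx}p_j$ and $h_j=e^{-i\nu_j(x-\xi)}g_j$. Then $\mu_jq_j-q_j'-h_jq_j\to0$, so $q_j$ is bounded in $H^1$. Along a subsequence, $q_j\to q\ne0$ uniformly, $h_j\rightharpoonup h$ with $|h|\le1$, and $\mu_j\to\mu\ge\lambda$. The limit satisfies $\mu q-q'=hq$ and $q(\ell)=0$.

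Multiply by $\phi^*\,\overline{\operatorname{sgn}q}$, take real parts, and integrate:
$$(\mu-\lambda)\int_0^\ell\phi^*|q|+\int_0^\ell\!\!\int_0^x\phi^*(x)\Big[|q(\xi)|-\operatorname{Re}\big(\overline{\operatorname{sgn}q(x)}\,h(x,\xi)q(\xi)\big)\Big]d\xi\,dx=0.$$
Both terms are nonnegative. Hence $\mu=\lambda$, $|q|$ is a multiple of $\phi$, and $h(x,\xi)=\operatorname{sgn}q(x)/\operatorname{sgn}q(\xi)$. The equation for $q$ then makes $q'/q$ real, so $h=1$.

Since $|h_j|\le1$, the convergence $h_j\to1$ is strong. Since $g_j$ is real, $\sin\nu_j(x-\xi)\to0$ in $L^2$, which forces $\nu_j\to0$. This proves the claim.

The generators have compact resolvent. The claim therefore gives a uniform resolvent bound for $\|g-1\|\ge\delta$ on some half-plane $\operatorname{Re}s\ge\lambda-\epsilon_1$, and (23) follows.

With $g_j=1$, the claim shows that $\lambda$ is the only eigenvalue with real part at least $\lambda$. It is simple, because its eigenspace is one-dimensional and $\langle\phi^*,\phi\rangle\ne0$. The operator $S_1(\ell)$ is compact, because free transport vanishes at time $\ell$ and the perturbation is compact. This gives (22) for $g=1$. Finally, $S_g(\ell)$ is Lipschitz in $g$ in operator norm, so perturbation of a simple isolated eigenvalue [16] gives (22) nearby. ∎

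We also need inflows and sources. Suppose $\|S_g(t)\|\le Ce^{\mu t}$ with $\mu\ge0$, and let $p_t=p_x+gp+\Sigma$ with $p(\ell,t)=\iota(t)$. Subtracting the free transport of $\iota$, applying Duhamel's formula, and integrating along characteristics gives
$$\|p(t)\|_\infty\le Ce^{\mu t}\|p(0)\|_\infty+\sup_{[t-\ell,t]}|\iota|+C\int_0^te^{\mu(t-s)}\big(|\iota|+\|\Sigma\|_\infty\big)\,ds.\tag{24}$$
For $g=1$, the right side with $\mu=\lambda-\epsilon_0$ bounds $\|(I-\Pi_1)p(t)\|_\infty$. Here and below, time windows are intersected with $[0,\infty)$.

## VIII. Stalling of the Identifier and Proof of Theorem 2

In this section, stretch space and time by $\sigma$ and put $g=\hat f_1/\sigma^2$. The domain becomes $[0,\sigma]$. The source (14) becomes $v+v^2/(\sigma\rho_f)$ on $[0,\ell]$, where $v=\int_0^xu$. Estimated terms of order $n$ are bounded by $C(\int_0^x|u|)^n$. In the stretched variables and norms,
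$$d\ge c_0\sigma^{-2}\gamma_1\|u\|^2,\qquad|g_t(x,\xi)|\le e^c\sigma^{-3}\gamma_1|\tilde u(x)||u(\xi)|.\tag{25}$$

On $x>\ell$, the observer error and the estimates solve a homogeneous system with zero data, so they remain zero. The block receives the inflow $U(t-\tau)$, where $\tau=\sigma-\ell$ and $U=0$ at negative times.

We record the structure of $W_g$, extended to the half-line. The equations $k_g=-J[W_gg]$ and $l_g=-J[gW_g^{-1}]$ show that, for $\xi\ge\ell$,
$$k_g(x,\xi)=-h_g(x-\xi),\qquad l_g(x,\xi)=m_g(x-\xi).$$
Thus $I+h_g*$ and $I+m_g*$ are inverse convolution operators. Everywhere, $l_g$ is uniformly bounded and vanishes for $x-\xi>\ell$.

By (10), $-k_g(x,\xi)$ is the output at time $x$ generated in the block by a unit mass initially at $\xi$. While crossing the block, that mass acts as a source bounded by one. Hence (24) gives
$$\|S_g(t)\|\le Ce^{\mu t}\quad\Longrightarrow\quad|k_g(x,\xi)|\le Ce^{\mu(x-\xi)}.\tag{26}$$

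*Proof of Theorem 2(a).* Domination by $S_1$ allows $\mu=\lambda$ in (26). Lemma 2 therefore applies with $A=Ce^{\lambda\sigma}$ and $B=C$. ∎

*Proof of Theorem 2(b).* We have $\|g(0)-1\|\ge\theta$. Fix $\delta\le\frac12\min(\delta_0,\theta)$, small enough for Step 3. Then fix $\epsilon>0$ with
$$2\epsilon<\min(\epsilon_0,\epsilon_1),\qquad12\epsilon<2\lambda-\kappa.$$
Let $y=\int_0^\ell\phi^*u$ and $\Gamma=\sigma e^{(\lambda-\epsilon)\sigma}$. Let $t_*$ be the end of the maximal interval on which
$$\Gamma y<1/\sigma,\qquad|U|<\Gamma y,\qquad\Lambda(g)<\lambda-\epsilon\ \text{ whenever }\|g-1\|\le\delta.\tag{27}$$
If the first condition fails initially, put $t_*=0$ and go to Step 5. Otherwise the estimates of Step 2, with no past input, show that (27) holds initially. On this interval, Lemma 3 gives $\|S_g(s)\|\le Ce^{(\lambda-\epsilon)s}$.

**Step 1: The block follows its open-loop mode.** We claim that
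$$\|u-y\phi\|_{L^\infty(0,\ell)}\le y/\sigma,\qquad|\dot y/y-\lambda|\le1/\sigma.\tag{28}$$
While (28) holds,
$$|U(t-s)|\le\Gamma e^{-(\lambda-1/\sigma)s}y(t),\qquad s\ge0.\tag{29}$$
The inflow and the quadratic source are therefore $O(\sigma e^{-\epsilon\sigma})y$. Apply (24) to $(I-\Pi_1)u$, and use
$$\dot y=\lambda y+\phi^*(\ell)U(t-\tau)+\langle\phi^*,v^2\rangle/(\sigma\rho_f).$$
This returns (28) with $C\sigma e^{-\epsilon\sigma}$ in place of $1/\sigma$. The claim follows by continuation.

The source in the equation for $\tilde u$ is bounded by $Cy$. Integration along characteristics gives $|\tilde u|\le Cy\min\{1,1/\min_{[t-\ell,t]}d\}$. By (25),
$$\|g_t\|_\infty\le Cy(t)^2\min\Big\{\gamma_1,\ \frac1{\sigma\min_{[t-\ell,t]}\|u\|^2}\Big\}\le\frac C\sigma.\tag{30}$$

**Step 2: The input bound persists.** Apply (24) and (29) to the predictor started at $\hat u(\cdot,t)$. By induction on $n$,
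$$\|p_n(s)\|_{L^\infty(0,\ell)}\le C\big(\Gamma y(t)e^{-(\lambda-\epsilon)(\sigma-s)}\big)^n,\qquad s\le\sigma.$$
By (10), the terms of order $n\ge2$ in $U$ are $O((\Gamma y)^2)=O(\Gamma y/\sigma)$. Hence
$$U(t)+\int_0^\tau h_{g(t)}(s)U(t-s)\,ds=-b(t)+O(\Gamma y/\sigma),\tag{31}$$
where $b=-\int_0^\ell k_g(\sigma,\xi)\hat u(\xi)\,d\xi=O(\Gamma y/\sigma)$ by (26). The remainder in (31) is, more precisely, $O((\Gamma y)^2)$.

At times $t'\in[t-\ell,t]$, replace $h_{g(t')}\mathbf 1_{[0,\tau]}$ in (31) by the frozen, untruncated kernel $h_{g(t)}$. The error is $o(\Gamma y(t))$. Indeed, on bounded ranges of $s$ the kernels differ by $O(1/\sigma)$, by (30), and (26) and (29) dominate the integrand by $C\Gamma y(t)e^{-\epsilon s/2}$. Applying $I+m_{g(t)}*$, which has memory $\ell$, gives $|U(t)|=o(\Gamma y(t))$. The second condition in (27) therefore cannot fail at $t_*$.

**Step 3: A nearly accurate estimate stalls.** Suppose that $\Gamma y(t)\le e^{-\epsilon\sigma}$ and that $g(t)$ lies in the layer
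$$\mathcal L=\{g:\ \|g-1\|\le\delta,\ \ \lambda-\epsilon-\epsilon^2\le\Lambda(g)\le\lambda-\epsilon\}.$$
By (30), $t\ge\sigma/C$, and $g$ has moved by $O(1/\sigma)$ during the last $2\ell+1$ time units. For $t'\in[t-\ell-1,t]$, the error equation and (28) give
$$\|\hat u(t')/y(t')-\phi\|_{L^2(0,\ell)}\le C_\ell\,\delta,$$
where $C_\ell$ depends only on $\ell$.

By (10), $b=E_gS_g(\tau)\hat u$, where $E_gv=\int_0^\ell(gS_g(s)v)(\ell-s)\,ds$. This functional is norm-continuous in $g$, and $E_1\phi=e^{\lambda\ell}\phi(0)>0$. For $\delta$ small in terms of $\ell$, (22) therefore gives
$$b(t')\ge C^{-1}e^{(\lambda-\epsilon-\epsilon^2)\sigma}y(t').$$

The remainder in (31) is $O(\Gamma e^{-\epsilon\sigma}y)$. The part of the integral with $s>2\epsilon\sigma$ is $O(\Gamma e^{-2\epsilon^2\sigma}y)$. Both are $o(b)$, so
$$\tfrac12b(t')\le|U(t')|+C\int_0^{2\epsilon\sigma}e^{\lambda s}|U(t'-s)|\,ds.$$
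Integrate over $t'\in[t''-1,t'']$, where $t''\in[t-\ell,t]$. Every input value on the right is still in transit at time $t''$, and so is part of $u(\cdot,t'')$. The Cauchy–Schwarz inequality gives $\|u(t'')\|\ge e^{(\lambda-6\epsilon)\sigma}y(t)$. By (30),
$$\|g_t\|_\infty\le Ce^{-2(\lambda-6\epsilon)\sigma}.\tag{32}$$

The restriction on $y$ can be removed by using instead the truncated form of the same estimate. Split the predictor's initial state into three parts: the block state, the inputs older than $2\epsilon\sigma$, and the more recent inputs. For $g(t)\in\mathcal L$, (22), (24), and (29) bound the $L^1(0,\ell)$ norm of $p_1(s)$ by $CXe^{-(\lambda-2\epsilon)(\sigma-s)}$, where
$$X=b(t')+\int_0^{2\epsilon\sigma}e^{\lambda s}|U(t'-s)|\,ds.$$
Here $b(t')\ge C^{-1}e^{\Lambda(g(t'))\sigma}y(t')$ absorbs the first two parts. By (29) and (27), $X\le C\sigma\Gamma y\le C$, but we use the sharper bound of Step 2 for all factors except one. The induction on $n$ then bounds the remainder in (31) by $C\Gamma y\,X\le CX/\sigma$. This is absorbed in the displayed inequality for $b(t')$, after enlarging $C$. Thus (32) holds whenever $g(t)\in\mathcal L$ and $t\le t_*$.

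**Step 4: The state outruns the estimate.** On the sphere $\|g-1\|=\delta$, (23) gives $\Lambda(g)<\lambda-2\epsilon$. To violate the last condition in (27), the estimate must therefore cross $\mathcal L$. By (32), this takes time at least $C^{-1}e^{2(\lambda-6\epsilon)\sigma}$.

The crossing cannot begin while $y<P_\kappa^{-2}$. Indeed, if $y(0)<P_\kappa^{-2}$, then $r\ge1/P_\kappa$ forces $\gamma_1\le4P_\kappa^2$. By (30), the total motion of $g$ before $y$ reaches $P_\kappa^{-2}$ is then $O(P_\kappa^{-2})$.

By (28), $y$ grows from $P_\kappa^{-2}$ to $1/(\sigma\Gamma)$ in time at most $Ce^{\kappa\sigma}$, which is too short for the crossing. Hence $t_*<\infty$ and $y(t_*)=1/(\sigma\Gamma)$.

**Step 5: Blow-up.** Suppose the solution is global. The inflow on $[t_*,t_*+\tau]$ has already been sent. By (29), it is $O(\sigma e^{-\epsilon\sigma})y(t_*)e^{\lambda(t-t_*)}$, and it is zero if $t_*=0$. Since $S_1$ is positive and $v^2\ge0$, comparison with the linear block gives
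$$u(\cdot,t_*+\tau)\ge y(t_*)e^{\lambda\tau}(\phi+o(1))\ge e^{\epsilon\sigma/2}\quad\text{on }[0,1].$$
Put $\bar u(z,s)=u(z-s,t_*+\tau+s)$ for $0\le s\le z\le1$. On this triangle, $\bar u\ge e^{\epsilon\sigma/2}$ and
$$\partial_s\bar u(z,s)\ge(\sigma\rho_f)^{-1}\Big(\int_s^z\bar u(z',s)\,dz'\Big)^2.$$

We finish with the standard iteration on shrinking rectangles. Let $s_j=(1-2^{-j})/4$. If $\bar u\ge M_j$ on $[\frac14+s_j,1]\times[s_j,\frac14]$, the same holds at index $j+1$ with $M_{j+1}=8^{-j-3}M_j^2/(\sigma\rho_f)$. The ratio $M_j/(8^{j+4}\sigma\rho_f)$ is squared at each step and initially exceeds one. Thus $\bar u(z,\frac14)=\infty$ for $z\ge\frac12$, a contradiction. ∎

## IX. The Infinite-Gain Limit and Slow Variation

We return to the original variables. For a linear plant with kernel $f$, consider the normalized gradient system
$$u_t=u_x+fu,\qquad(W_gu)(1)=0,\qquad g_t=\operatorname{Proj}\Big(\frac{e^{cx}((f-g)u)(x)\,u(\xi)}{c_0\|u\|^2},\ g\Big).\tag{33}$$
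It is well posed, as in Section III, while $u\ne0$.

**Lemma 4 (Infinite gain).** *Suppose (33) has a solution on $[0,T]$ with $\min\|u\|>0$. Let $u^\gamma$ solve the adaptive loop with $\gamma_1=\gamma$, the same $u_0$ and $\hat f_1(0)$, $\hat u_0=u_0$, and $\hat f_n(0)=0$ for $n\ge2$. Then $\sup_{[0,T]}\|u^\gamma-u\|\to0$ as $\gamma\to\infty$.*

*Proof.* In this proof, constants may depend on everything except $\gamma$. Let $g^\gamma=\hat f_1$ and
$$\mathcal E(t)=\sup_{[0,t]}\big(\|u^\gamma-u\|+\|g^\gamma-g\|\big).$$
Work while $\mathcal E\le\frac12\min\|u\|$. Then $d\ge\gamma/C$, so $\tilde u=O(1/\gamma)$ uniformly. The higher-order estimates and control terms are consequently $O(1/\gamma)$. Moreover,
$$\gamma\tilde u(x,t)=\gamma\int_0^te^{-\int_{t-s}^td}\,\Sigma^\gamma(x+s,t-s)\,ds,$$
where $\Sigma^\gamma=(f-g^\gamma)u^\gamma+O(1/\gamma)$ is extended by zero for $x>1$.

Replacing $\Sigma^\gamma$ by $(f-g)u$ and $d$ by $c_0\gamma\|u\|^2$ changes this expression by $O(\mathcal E(t)+1/\gamma)$ in $L^2$. The resulting expression is bounded. By continuity of translation, it converges to $(f-g)u/(c_0\|u\|^2)$ at each $t>0$. Hence (7) gives $\|g^\gamma-g\|\le C\int_0^t\mathcal E+o(1)$.

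By (16), the two inputs differ by $O(\mathcal E+1/\gamma)$. The energy inequality for $u^\gamma-u$ then yields $\mathcal E^2\le C\int_0^t\mathcal E^2+o(1)$, and Gronwall's inequality finishes the proof. ∎

Through (15), the first two equations of (33) become an integral delay equation, a correspondence studied in [14]. We need one fact about such equations.

**Lemma 5 (Slow variation).** *Fix a continuous $\Theta_*\ge0$ with $\int_0^1\Theta_*(\xi)e^\xi\,d\xi=e$. For $\Theta$ close to $\Theta_*$ in sup norm, the equation $\int_0^1\Theta e^{\mu\xi}\,d\xi=e^\mu$ has a unique root near 1, which is Lipschitz in $\Theta$. Suppose $\Theta(t,\cdot)$ stays sufficiently close to $\Theta_*$ and is $\varkappa$-Lipschitz in $t$ in sup norm, with $\varkappa$ sufficiently small. Let $\mu(t)$ be its root, and let*
$$y(t+1)=\int_0^1\Theta(t,\xi)y(t+\xi)\,d\xi,\qquad y(s)=e^{\mu(0)s}\ \text{ on }[0,1].\tag{34}$$
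*Then $y>0$ and $|y(t+s)/y(t)-e^{\mu(t)s}|\le C\varkappa$ for $0\le s\le1$, uniformly in $t$.*

*Proof.* The assertion about the root follows from the implicit function theorem. If $\Theta$ is given on a finite time interval, extend it by its last value. The function $z(t)=y(t)\exp(-\int_0^t\mu)$ solves a delay equation whose kernel has integral $1+O(\varkappa)$. That kernel is close to the probability density $\Theta_*(\xi)e^{\xi-1}$.

Let $\operatorname{osc}(t)$ be the oscillation of $z$ on $[t,t+1]$. The renewal density of a bounded, compactly supported probability density converges to the reciprocal of its mean [17, Ch. XI]. For the unperturbed kernel, there is thus a fixed time $n$ over which oscillations shrink by a factor of at least four.

Split $z$ into the constant $z(t)$ and a remainder, and compare with the unperturbed equation. This gives
$$\operatorname{osc}(t+n)\le\tfrac13\operatorname{osc}(t)+C\varkappa|z(t)|,\qquad\sup_{[t,t+n+1]}|z-z(t)|\le C\big(\operatorname{osc}(t)+\varkappa|z(t)|\big).$$
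Since $z(0)=1$ and $\operatorname{osc}(0)\le C\varkappa$, induction gives $z>0$ and $\operatorname{osc}(t)\le C\varkappa z(t)$, as required. ∎

## X. A Slowly Identified Plant and Proof of Theorem 3

The plant below nearly attains both bounds in (17). The initial model error acts on a region where the state is about $e^{-3\sigma}\|u\|$, so it is learned at a rate of about $e^{-6\sigma}$. Wherever the state is larger, the corresponding entries of the estimate either receive no update or are held by the projection.

**Step 1: The plant.** Fix $0<\epsilon<1/20$ with $\kappa<6-53\epsilon$. Let $\lambda=2-\epsilon$, with $\ell$ as in (13), and put
$$M=e^{\epsilon\sigma},\quad\omega=e^{-2\sigma},\quad x_1=3\epsilon,\quad x_2=x_1+\ell/\sigma,\quad x_3=x_2+1/\sigma,\quad E=[x_2,x_3].$$
Choose three smooth functions, independent of $\sigma$:

- a nondecreasing $\zeta$, equal to 0 on $[0,\epsilon]$ and to 1 on $[3\epsilon/2,1]$;
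- $a$, supported in $(\epsilon/2,\epsilon)$, with $\int a(s)e^{-\mu s}\,ds=1+O(|\mu-1|^m)$ near $\mu=1$, for an integer $m\ge2/\epsilon$ (this imposes $m$ independent linear conditions);
- $\Theta_*\ge0$, supported in $(0,\epsilon)$ and normalized as in Lemma 5.

Let $L=e^{\lambda\sigma(1-x_1)}/\sigma$, and let $\Omega$ be the multiple of $\pi/\epsilon$ nearest to $\sigma^{3/2}L$. Set $\psi(x)=\sin\Omega(x-2\epsilon)$ on $[2\epsilon,x_1]$ and $\psi=0$ elsewhere. Let $\eta=\eta_0/L$, where $\eta_0$ will be chosen in a fixed compact subset of $(0,\infty)$. For large $\sigma$, we have $\omega\le\eta\le M^7\omega$. Define
$$f(x,\xi)=\begin{cases}\zeta'(x)\,a(x-\xi),&x\le2\epsilon,\\-\eta\big(\psi'(x)\Theta_*(\xi)+\psi(x)\Theta_*'(\xi)\big),&2\epsilon<x\le x_1,\\\sigma^2\mathbf 1_{\xi\ge x_1},&x_1<x\le x_2,\\\sigma^2\big(\mathbf 1_{\xi\le2\epsilon}-\mathbf 1_{\xi\ge x_2}\big),&x_2<x\le x_3,\\-\sigma^2\mathbf 1_{\xi\ge x_3},&x>x_3.\end{cases}\tag{35}$$
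The initial estimate is $g(0)=f-\mathbf 1_E\otimes\psi$. Both kernels are admissible for large $\sigma$, since $\eta\Omega=O(\sigma^{3/2})$.

Direct substitution shows that, for $x\le x_1$, formula (15) reads
$$u(x,t)=y(t+x)-\zeta(x)(a*y)(t+x)+\eta\psi(x)Y(t),\qquad Y(t)=\int\Theta_*(\xi)y(t+\xi)\,d\xi.\tag{36}$$

**Step 2: Response to an error on $E$.** We claim that, for bounded $\beta$ supported in $E$,
$$W_f\beta=\beta+\Upsilon_\beta,\qquad|\Upsilon_\beta(t)|+\sigma^{-1}|\Upsilon_\beta'(t)|\le C\|\beta\|_\infty e^{\lambda\sigma(t-x_1)}.\tag{37}$$
We also claim that $\Upsilon_{\mathbf 1_E}(t)=(c_1+o(1))e^{\lambda\sigma(t-x_1)}$ on $[\frac12,1]$, with a fixed $c_1>0$.

The function $W_f\beta$ is the open-loop output from the initial state $\beta$, and that solution vanishes for $x>x_3$. First isolate $[x_1,x_3]$, and let $z_\beta$ be its outflow. After stretching by $\sigma$, this subsystem is independent of $\sigma$. It consists of the contraction $p_t=p_x-\int_0^xp$ on $[0,1]$ feeding the block $S_1$. Its source is piecewise Lipschitz in $x$. By (24), $z_\beta(t)-\beta(x_1+t)$ and its derivative divided by $\sigma$ are bounded by $C\|\beta\|_\infty e^{\lambda\sigma t}$.

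By (22), $e^{-\lambda\sigma t}z_{\mathbf 1_E}(t)$ tends to $c_1=\phi(0)\phi^*(\ell)\hat p(0)$ as $\sigma t\to\infty$. Here $\hat p$ is the Laplace transform of $p$ at $\lambda$, which solves
$$\hat p'=\lambda\hat p+\int_0^x\hat p-1,\qquad\hat p(1)=0.$$
If $\hat p(0)\le0$, then $\hat p$ decreases strictly, contradicting $\hat p(1)=0$. Thus $c_1>0$.

Now restore the coupling. By (36), the extra source on $E$ is $\sigma^2\int_0^{2\epsilon}j(s)y(t+s)\,ds$ for a fixed bounded $j$. Hence $y=W_f\beta$ solves
$$y=z_\beta(\cdot-x_1)+H*y,\qquad H=a+\sigma^2z_{\mathbf 1_E}*j(x_1-\cdot).$$
Both terms of $H$ are delayed by at least $\epsilon/2$, so $|H|+|H'|\le C\sigma^3e^{\lambda\sigma(t-\epsilon/2)}$. A Neumann series with weight $e^{-\lambda\sigma t}$ shows that $H*y$ and its derivative are $o(1)\|\beta\|_\infty e^{\lambda\sigma(t-x_1)}$. Both claims follow.

**Step 3: The closed-loop delay equation.** By (15), the feedback in (33) is the delay equation in (34), with kernel
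$$\Theta_g=-(W_gW_f^{-1}-I)(1,\cdot).\tag{38}$$
First take $g=f-\beta\otimes\psi$, with $\|\beta\|_\infty\le2$. The kernels $g$ and $f$ agree for $x\le x_1$. Thus (16) and (36) give $W_fW_g^{-1}=I+Q$, where
$$Q(x,\xi)=\int_0^\xi(W_f\beta)(x-\xi+s)\chi(s)\,ds,\qquad\chi=\tfrac12\epsilon\eta\,\Theta_*+\psi+O(1/\Omega).$$
The last term of $\chi$ is $-\int\psi(x)a(x-s)\,dx$.

Insert (37). The summand $\beta$ contributes $O(\|\beta\|_\infty/\sigma)$. Integration by parts shows that $\Upsilon_\beta$, paired with the last two terms of $\chi$, contributes $O(\sigma^{-1/2})\|\beta\|_\infty e^{-\lambda\sigma(1-x)}$. Therefore
$$|Q(x,\xi)|\le C\|\beta\|_\infty\big(e^{-\lambda\sigma(1-x)}+1/\sigma\big).$$
In particular, $\int|Q(x,\xi)|\,dx=O(1/\sigma)$. The Neumann series for $(I+Q)^{-1}-I$ thus has a bounded kernel, which is Lipschitz in $\beta$ with constant $C$. For $\beta=\mathbf 1_E$, we obtain, uniformly in $\xi$,
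$$\Theta_{g(0)}=\frac{\epsilon c_1\eta_0}{2\lambda}\,\Theta_*+o(1).$$
By the intermediate value theorem, we can choose $\eta_0=2\lambda/(\epsilon c_1)+o(1)$ so that the root for $\Theta_{g(0)}$ is exactly 1.

Next consider admissible estimates
$$g=f-\beta\otimes\psi+\Delta,\qquad\|\beta-\mathbf 1_E\|_\infty\le M^{-2},\qquad\|\Delta\|_\infty\le M^{-6}\omega,\tag{39}$$
where $\beta$ and $\Delta$ vanish for $x\notin E$. If $g'-g$ vanishes for $x\notin E$, then (16) and (17) bound the kernel of $W_{g'}W_g^{-1}-I$ by $M^4\omega^{-1}\|g'-g\|_\infty$. Hence, for $g,g'$ satisfying (39),
$$\|\Theta_g-\Theta_{g(0)}\|_\infty\le CM^{-2},\qquad\|\Theta_g-\Theta_{g'}\|_\infty\le CM^4\omega^{-1}\|g-g'\|_\infty.\tag{40}$$
The root $\mu$ then satisfies $|\mu-1|^m\le CM^{-2m}\le C\omega^2$.

**Step 4: The state profile.** Start (33) at $u_*=W_f^{-1}y$, with $y(s)=e^s$ on $[0,1]$. For $x\notin E$, the estimate is exact initially and remains so. For $x\in E$, define
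$$\nu=\frac{e^{cx}\,y\,(f-g)u}{c_0\|u\|^2},\qquad\beta_t=-\nu\eta Y/y,\qquad\beta(0)=\mathbf 1_E,\qquad\Delta=g-f+\beta\otimes\psi.$$
The update law is then $g_t=\operatorname{Proj}(\nu(x,t)u(\xi,t)/y(t),g)$. Work on the maximal interval where $y>0$, (39) holds, and
$$\sup_{0\le s\le1}\big|y(t+s)/y(t)-e^{\mu(t)s}\big|\le M^{27}\omega^2.\tag{41}$$

Let $\varphi=W_f^{-1}e^{\mu\,\cdot}$, which solves $\varphi'=\mu\varphi-f\varphi$. By (17), $|u/y-\varphi|\le2\sigma e^{\sigma x}M^{27}\omega^2$. Up to errors bounded by $\delta:=M^{31}\omega^2$, the profile $u/y$ is as follows.

| Region | Profile |
|---|---|
| $[0,2\epsilon]$ | $(1-\zeta(x))e^{\mu x}$ |
| $[2\epsilon,x_1]$ | $\eta\psi(x)Y/y$, with $C^{-1}\le Y/y\le C$ |
| $[x_1,x_2]$ | $0$ |
| $E$ | between $-C\sigma^2(x-x_2)$ and $-C^{-1}\sigma^2(x-x_2)$ |

The first two lines follow from (36) and the choice of $a$. The third follows from $\varphi(x_1)=O(\omega^2)$. The fourth follows from the equation
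$$\varphi'=\mu\varphi-\sigma^2\int_0^{2\epsilon}\varphi+\sigma^2\int_{x_2}^x\varphi\qquad\text{on }E.$$

Beyond $x_3$, we have $\varphi'=\mu\varphi+\sigma^2\int_{x_3}^x\varphi$ and $\varphi(x_3)\le-1$. Thus $|\varphi|\ge\cosh\sigma(x-x_3)$, and $\|u\|\ge M^{-4}e^\sigma y$.

**Step 5: The learning rate.** For $x\in E$,
$$(f-g)u=\tfrac12\epsilon\eta\beta Y+O\big(\delta+\sigma M^{-6}\omega\big)y.$$
The error term is $o(\eta y)$. Hence $0<\nu\le CM^{15}\omega^2$.

We now examine the entries $g(x,\xi)$ with $x\in E$.

- If $\xi\le2\epsilon$ and $1-\zeta(\xi)\ge\delta$, then $u(\xi)\ge0$. The entry starts at $\sigma^2$, and the projection holds it there.
- If $\xi\in E$ and $\sigma^2(\xi-x_2)\ge C\delta$, then $u(\xi)\le0$. The entry is likewise held at $-\sigma^2$.
- If $\xi\in[2\epsilon,x_1]$, the projection is inactive and $g_t=-\beta_t\psi+O(\nu\delta)$.
- At every other $\xi\le x$, we have $|u(\xi)|\le C\delta y$.

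Consequently,
$$\|\beta_t\|_\infty\le CM^{22}\omega^3,\qquad\|\Delta_t\|_\infty\le CM^{46}\omega^4,\qquad\|g_t\|_\infty\le CM^{22}\omega^3.\tag{42}$$
By (40), Lemma 5 applies with $\varkappa=CM^{26}\omega^2$, and it improves (41) strictly. Integration of (42) improves (39) strictly up to the time
$$T=M^{-53}\omega^{-3}=e^{(6-53\epsilon)\sigma}.$$
Both bounds therefore hold on $[0,T]$.

By (41), $\|u(T)\|\ge y(T)\ge e^{T/2}$. By (17), $\|u_*\|\le e^{2\sigma}$. Hence $\|u(T)\|>2P_\kappa\|u_*\|$ for large $\sigma$. System (33) is invariant under scaling of $u$, so the same ratio is obtained from $\alpha u_*$. Since $r\to\|u_0\|$ as $\gamma_1\to\infty$, Lemma 4 completes the proof of Theorem 3. ∎

## XI. Conclusions

The controller of [1] does not need an accurate initial model, but without one its transients can be doubly exponential in $\sqrt{D_f}$. The worst-case overshoot exponent is exactly 6. The direct transformation contributes 2, its inverse contributes 1, and the quadratic dependence of the learning rate on the regressor doubles their sum. For the quadratic plants (14), the stalled identifier causes blow-up, with the sharp exponent $2\lambda$.

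Two questions remain open. For the worst-case basin over the whole plant class, we have located the exponent only between 4 and 6. Our lower bounds also keep $c$ and $c_0$ fixed, and do not decide whether a tuning that depends on $D_f$ can avoid the double exponential.
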